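# Image-Driven Collapse of Co-Evolving Generative Models: A Short Proof by Posterior Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li studied a multinomial text model and a Gaussian image model trained on each other's outputs. Their main theorem on the coupled system says that prolonged image training makes the text model lose diversity at nearly the largest possible rate. We prove it with one variance identity and one triangle inequality. The shortfall from the largest rate is proportional to the probability that a text, redrawn from its posterior given an image, differs from the text that produced the image. A first-moment bound makes this probability small, without any estimate of a Gaussian density. We also give short proofs of the two collapse theorems for a frozen model. Finally, we remove both hypotheses of the main theorem when the covariances are nonzero.

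## 1 Introduction

A generative model that is repeatedly refitted to its own samples tends to lose diversity, an effect called model collapse [1, 11]. Gao and Li [6] asked what happens when two models supply each other's training data. In their system, a text model draws prompts and an image model draws an image for each prompt. Both are then refitted from these samples.

Their central result on this interaction is the theorem of [6, Section 4.2], which we call the *acceleration theorem*. With batches of size $N$, one text update removes in expectation at most a fraction $1/N$ of the text diversity. Suppose that the image covariances contract and the image means stay apart. The theorem says that, after enough image updates, the fraction removed exceeds $(1-\varepsilon)/N$.

The proof in [6] compares Gaussian densities on Mahalanobis balls. This leaves three questions. (i) *Which properties of the image model does the theorem use?* (ii) *How many image updates are enough?* (iii) *Are the two hypotheses needed?*

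### 1.1 Contributions

(i) *We prove the acceleration theorem in a few lines, with an explicit number of image updates* (Theorem 4.1). Draw a text $I$, then its image $\mathbf y$, then a text $J$ from the posterior given $\mathbf y$. The pairs $(I,\mathbf y)$ and $(J,\mathbf y)$ have the same law. When covariances are small, $\mathbf y$ is therefore close to the means of both texts, and separation forces $I=J$. The whole argument consists of the proofs of Lemma 3.1 and Theorem 4.1.

(ii) *We reprove collapse when either model is frozen* (Theorems 3.2 and 3.3). A scalar argument gives the exact exponential rate of image collapse. It also shows that the contraction hypothesis holds automatically.

(iii) *We remove the separation hypothesis* (Theorem 4.2). The sampling noise of a single update keeps the means apart with high probability.

The fidelity, Matthew-effect and stabilization theorems of [6] are separate results and are not treated here.

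### 1.2 Notations

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean norm. A positive semidefinite matrix $\boldsymbol\Sigma$ has a positive semidefinite square root $\boldsymbol\Sigma^{1/2}$. Comparing eigenvalues gives

$$\sqrt{\operatorname{tr}\boldsymbol\Sigma}\le\operatorname{tr}\big(\boldsymbol\Sigma^{1/2}\big).\tag{1}$$

We identify the text $x_i$ with its index $i$, and call it *active* if its current probability is positive.

## 2 Problem Setup: Models, Updates and Diagnostic Measures

This section recalls the system of [6] and adds one diagnostic measure, on which our proof rests.

### 2.1 The Two Models

The text model is a probability vector $\mathbf p=(p_1,\dots,p_K)$. The image model assigns to text $i$ the law $q_i=\mathcal N(\boldsymbol\mu(i),\boldsymbol\Sigma(i))$ on $\mathbb R^d$. A *sample* is a pair $(I,\mathbf y)$ with $I\sim\mathbf p$ and $\mathbf y\sim q_I$. The posterior law of $I$ given $\mathbf y$ is the vector $\mathbf Z(\mathbf y)$ with entries

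$$Z_i(\mathbf y)=\frac{p_iq_i(\mathbf y)}{r(\mathbf y)},\qquad r=\sum_k p_kq_k .$$

Densities are taken with respect to any common dominating measure, so singular covariances are allowed.

### 2.2 The Training Procedure

Each update uses $N$ fresh independent samples $(I^{(j)},\mathbf y^{(j)})$.

- A *text update* replaces $\mathbf p$ by $\mathbf p^+=\frac1N\sum_{j=1}^N\mathbf Z(\mathbf y^{(j)})$.
- An *image update* replaces $\boldsymbol\mu(i)$ and $\boldsymbol\Sigma(i)$ by the sample mean and unbiased sample covariance of the $n_i$ images with text $i$. As in the proofs of [6], the mean is kept if $n_i=0$, and the covariance is kept if $n_i\le1$.

We index time as in the acceleration theorem. Macro time step $t$ starts from $\mathbf p_t$ and performs $N_t$ image updates. The parameters after $s$ of them are $\boldsymbol\mu_{t,s}(i)$ and $\boldsymbol\Sigma_{t,s}(i)$. One text update then produces $\mathbf p_{t+1}$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the state at the start of the step. The number $N_t$ may depend on that state.

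### 2.3 Diagnostic Measures

The text and image diversities of [6] are

$$H(\mathbf p)=1-\|\mathbf p\|^2,\qquad D(i)=\operatorname{tr}\big(\boldsymbol\Sigma(i)^{1/2}\big).$$

They inherit time subscripts from the parameters. We set

$$\Delta_t=H_t-\mathbb E_t[H_{t+1}],\qquad \bar D_t=\sum_ip_t(i)\,D_{t,0}(i).$$

Given a sample $(I,\mathbf y)$, draw $J\sim\mathbf Z(\mathbf y)$ with fresh randomness. Conditionally on $\mathbf y$, the texts $I$ and $J$ are independent with the same law $\mathbf Z(\mathbf y)$. Hence

$$(J,\mathbf y)\overset{d}{=}(I,\mathbf y),\qquad \mathbb P(I=J)=\mathbb E\|\mathbf Z(\mathbf y)\|^2.\tag{2}$$

We call $\mathbb P(I\ne J)$ the *resampling error*.

## 3 The Dynamics with One Model Frozen

We first examine each kind of update alone. Only Lemma 3.1 is needed for the acceleration theorem. All proofs appear in Appendix B.

### 3.1 Text Updates with a Frozen Image Model

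The expected effect of a text update is determined by the resampling error.

**Lemma 3.1 (Diversity lost in one text update).** *For any fixed text and image models,*

$$N\big(H(\mathbf p)-\mathbb E[H(\mathbf p^+)]\big)=\mathbb E\|\mathbf Z(\mathbf y)-\mathbf p\|^2=H(\mathbf p)-\mathbb P(I\ne J).$$

This is the recursion of [6, Section 3.1], written in terms of $J$. To describe the limit, group the texts into *classes*, with $i$ and $j$ in the same class when $q_i=q_j$.

**Theorem 3.2 (Text collapse under a frozen image model).** *If $N_t=0$ for all $t$, then*

$$\mathbb E_t[H_{t+1}]=\Big(1-\frac1N\Big)H_t+\frac1N\Big(1-\sum_i\mathbb E_t[Z_i(\mathbf y)^2]\Big)\le H_t .$$

*Almost surely, $\mathbf p_t$ converges to $\mathbf p_0$ conditioned on a single random class. In particular, the limit is one-hot and $H_t\to0$ if the $q_i$ are pairwise distinct. The limit is $\mathbf p_0$ if they all coincide.*

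The statement in [6] lists only the limits $0$ and $H_0$. Other limits occur when some, but not all, of the $q_i$ coincide. For example, if $\mathbf p_0$ is uniform on three texts and $q_1=q_2\ne q_3$, the limiting diversity can be $1/2$.

### 3.2 Image Updates with a Frozen Text Model

Now fix $\mathbf p$, and let $s$ count image updates. Put $c_0=c_1=1$ and

$$c_n=\mathbb E\sqrt{\chi^2_{n-1}/(n-1)}\quad(n\ge2),\qquad \rho_i=\mathbb E_{n\sim\mathrm{Binomial}(N,p_i)}[c_n].$$

**Theorem 3.3 (Exact rate of image collapse under a frozen text model).** *If $N\ge2$ and $p_i>0$, then $0<\rho_i<1$, and for every $s\ge0$,*

$$\sqrt{\operatorname{tr}\boldsymbol\Sigma_0(i)}\;\rho_i^{\,s}\le\mathbb E[D_s(i)]\le D_0(i)\,\rho_i^{\,s}.$$

The upper bound gives the image collapse theorem of [6, Section 3.2]. The lower bound shows that the rate is exactly $\rho_i$ in every dimension.

For fixed $p_i$ we have $\rho_i=1-1/(4Np_i)+O(N^{-2})$ (Appendix A.3). The approximation $1-(d+1)/(8(N+1)p_i)$ in [6, Section 5.1] agrees with this when $d=1$. For $d\ge2$, it describes one update from an isotropic covariance but is not the long-run rate.

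## 4 Image-Driven Acceleration via Posterior Resampling

Both models are now trained. Section 4.1 gives the acceleration theorem under its original hypotheses, and Section 4.2 removes them.

### 4.1 Acceleration with Separated Means

**Theorem 4.1 (Acceleration theorem, with an explicit threshold).** *Fix a macro time step $t$. Suppose there are constants $0<\rho<1$ and $\Gamma>0$ such that, for all $s$ and all active texts,*

$$\mathbb E_t[D_{t,s}(i)]\le D_{t,0}(i)\,\rho^s,\tag{A1}$$

$$\|\boldsymbol\mu_{t,s}(i)-\boldsymbol\mu_{t,s}(j)\|\ge\Gamma\qquad(i\ne j).\tag{A2}$$

*Then*

$$0\le H_t-N\Delta_t\le\frac{2\bar D_t}{\Gamma}\,\rho^{N_t}.\tag{3}$$

*Consequently, if $H_t>0$ and $\varepsilon>0$, then*

$$\Delta_t>\frac{1-\varepsilon}{N}\,H_t$$

*for all sufficiently large $N_t$, namely as soon as $2\bar D_t\,\rho^{N_t}<\varepsilon\Gamma H_t$.*

This contains the full statement in [6], which differs in two points of form.

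- The condition $H_t>0$ is implicit there, since otherwise the conclusion reads $0>0$.
- The expectations there are conditioned on text probabilities and covariances, but not on means. This does not affect (A1), because the law of $\boldsymbol\Sigma_{t,s}(i)$ depends on the starting state only through $p_t(i)$ and $\boldsymbol\Sigma_{t,0}(i)$. The bounds in (3) do not involve the means, so they survive averaging over them.

The threshold has no further dependence on $d$, $K$ or the smallest text probability. The proof uses the hypotheses only at $s=N_t$, and it applies to any image laws with finite second moments.

### 4.2 Acceleration without Assuming Separation

By Theorem 3.3, (A1) always holds for $N\ge2$. Hypothesis (A2) is more restrictive. If an active text has a positive definite covariance, its next sample mean has full support, so it lands within $\Gamma$ of another mean with positive probability. The same noise, however, makes very close encounters unlikely, and that is all the argument needs.

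**Theorem 4.2 (Acceleration for arbitrary means).** *Let $N\ge2$, and suppose that $\boldsymbol\Sigma_{t,0}(i)\ne\mathbf 0$ for every active text. With $i$ ranging over active texts and $\rho_i$ computed from $\mathbf p_t$, put*

$$\rho=\max_i\rho_i<1,\qquad \sigma=\min_i\sqrt{\lambda_{\max}\big(\boldsymbol\Sigma_{t,0}(i)\big)}>0 .$$

*Then*

$$0\le H_t-N\Delta_t\le\rho^{N_t}+3\Big(\frac{K\sqrt N\,\bar D_t}{\sigma}\Big)^{1/2}\rho^{N_t/2}.\tag{4}$$

*In particular, if $H_t>0$ and $\varepsilon>0$, then $\Delta_t>(1-\varepsilon)H_t/N$ for all sufficiently large $N_t$.*

The texts may even start with identical image laws, in which case a frozen image model would cause no text collapse at all. Some condition on the covariances is necessary: if all the $q_i$ are the same point mass, neither model ever changes.

Iterating the theorem controls the whole trajectory.

**Corollary 4.3 (Exponential text collapse).** *Let $N\ge2$ and $0<\varepsilon<1$, and let all initial covariances be nonzero. Whenever $H_t>0$, choose $N_t$ so that the right side of (4) is at most $\varepsilon H_t$. Then, for all $t$,*

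$$\Big(1-\frac1N\Big)^tH_0\le\mathbb E[H_t]\le\Big(1-\frac{1-\varepsilon}N\Big)^tH_0 .$$

## 5 Related Work

We discuss earlier collapse results, then the sources of our techniques, and finally the original proof.

### 5.1 Studies of model collapse

The factor $1-1/N$ is the classical decay of heterozygosity under genetic drift [15]. Discrete self-consuming models are analyzed in [10, 11, 12]. For a single Gaussian with a fixed sample size, collapse appears in [1, 11], and an exponential bound is stated in [3, Proposition 1]. Suresh, Thangaraj and Khandavally [12, Theorem 3] obtain an explicit one-dimensional rate from chi-squared moments. Theorem 3.3 reduces the multivariate problem to their scalar recursion.

Later studies of interacting generative models [13, 14, 16] concern different training dynamics. We know of no proof of the acceleration theorem other than the original.

### 5.2 Sources of the techniques

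The resampling error is the asymptotic nearest-neighbor risk of Cover and Hart [5]. The equality in law in (2) is a form of Bayes' rule, often called the Nishimori identity. Combining it with the triangle inequality is a known way to show that a posterior sample is nearly as accurate as any estimator; see Jalal et al. [8] and Kumar et al. [9, Proposition 4]. Following a fixed vector through a product of rotation-invariant random matrices goes back to Cohen and Newman [4]. Our contribution is to apply these devices to the co-evolving system.

### 5.3 Comparison with the original proofs

The proof of the acceleration theorem in [6] starts from the same variance identity as ours. It then has five stages:

1. restrict each image law to a Mahalanobis ball;
2. pass to an event on which the balls are small;
3. compare the Gaussian densities pointwise on each ball;
4. bound each posterior below by a rational function of $p_i$;
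5. sum these bounds and tune the auxiliary constants.

The third stage is only asserted there. It involves the factors $\det\boldsymbol\Sigma(j)^{-1/2}$, which an upper bound on $D(j)$ does not control from above. Inequality (6) below replaces all five stages.

For image collapse, [6] uses Wishart matrices, operator concavity and singular value inequalities. Our proof uses the scalar Jensen and Cauchy–Schwarz inequalities.

## 6 Conclusion

The expected loss of text diversity falls short of its maximum by the resampling error divided by $N$. That error is at most twice the average image spread divided by the separation of the means. These two facts prove the acceleration theorem. For nonzero covariances, the training procedure itself supplies both the contraction and enough separation. As in [6], the required number of image updates depends on the current state. We have not determined the long-run rate when that number is fixed.

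---

**Roadmap.** Appendix A records three standard facts, none of which is used for Theorem 4.1. Appendix B proves the results in the order in which they were stated.

## A Mathematical Background

### A.1 Gaussian Samples

The sample mean of $n$ independent $\mathcal N(\mathbf 0,\mathbf I_d)$ vectors has law $\mathcal N(\mathbf 0,\mathbf I_d/n)$. For $n\ge2$, it is independent of their sample covariance. The unbiased sample variance of $n\ge2$ independent $\mathcal N(m,v)$ variables has the law of $v\chi^2_{n-1}/(n-1)$. See [2, Chapter 3].

### A.2 Bounded Martingales

A bounded martingale converges almost surely and in $L^1$ [7].

### A.3 The Mean of a Chi Variable

This fact is used only in the discussion after Theorem 3.3. Stirling's formula gives $c_n=1-1/(4n)+O(n^{-2})$. Thus, uniformly over $n\ge0$,

$$c_n=1-\frac1{4(n+1)}+O\Big(\frac1{(n+1)(n+2)}\Big).$$

For $n\sim\mathrm{Binomial}(N,p)$, the binomial theorem gives

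$$\mathbb E\frac1{n+1}=\frac{1-(1-p)^{N+1}}{(N+1)p},\qquad \mathbb E\frac1{(n+1)(n+2)}\le\frac1{(N+1)(N+2)p^2}.$$

The stated expansion of $\rho_i$ follows.

## B Proofs of Theorems

### B.1 Proofs for Section 3

**Proof of Lemma 3.1.** The vector $\mathbf p^+$ is an average of $N$ independent copies of $\mathbf Z=\mathbf Z(\mathbf y)$, and $\mathbb E\mathbf Z=\mathbf p$. Therefore

$$H(\mathbf p)-\mathbb E[H(\mathbf p^+)]=\mathbb E\|\mathbf p^+\|^2-\|\mathbf p\|^2=\frac1N\,\mathbb E\|\mathbf Z-\mathbf p\|^2 .$$

By (2), $\mathbb E\|\mathbf Z-\mathbf p\|^2=\mathbb P(I=J)-\|\mathbf p\|^2=H(\mathbf p)-\mathbb P(I\ne J)$. ∎

**Proof of Theorem 3.2.** The recursion and the inequality follow from Lemma 3.1 and (2). Since $\mathbb E\mathbf Z=\mathbf p$, the sequence $\mathbf p_t$ is a bounded martingale, with an almost sure limit $\mathbf p_\infty$.

For $i\ne j$, the Cauchy–Schwarz inequality gives, wherever $r>0$,

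$$\frac{p_ip_j\,|q_i-q_j|}{r}=\big|p_j(Z_i-p_i)-p_i(Z_j-p_j)\big|\le\|\mathbf Z-\mathbf p\| .$$

Integrate against $r$, square, and apply Jensen's inequality and Lemma 3.1. This yields

$$\big(p_t(i)p_t(j)\big)^2\,\|q_i-q_j\|_{L^1}^2\le N\Delta_t .$$

The sum $\sum_t\mathbb E\Delta_t$ telescopes and is at most $H_0$. Hence $p_\infty(i)p_\infty(j)=0$ almost surely whenever $q_i\ne q_j$, so $\mathbf p_\infty$ is supported on one class. Each update multiplies all probabilities within a class by the same factor. Thus $\mathbf p_\infty$ is proportional to $\mathbf p_0$ on that class. ∎

**Proof of Theorem 3.3.** For $n\ge2$, the variable $\chi^2_{n-1}/(n-1)$ is positive and nonconstant with mean one. Strict concavity of the square root gives $0<c_n<1$. Since $\mathbb P(n_i\ge2)>0$, we get $0<\rho_i<1$.

Suppress the argument $i$. For a fixed vector $\mathbf u$, put

$$a_s(\mathbf u)=\sqrt{\mathbf u^\top\boldsymbol\Sigma_s\mathbf u}=\|\boldsymbol\Sigma_s^{1/2}\mathbf u\| .$$

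Condition on the past and on the next count $n$. If $n\ge2$, then $a_{s+1}(\mathbf u)^2$ is the sample variance of $n$ independent Gaussians $\mathbf u^\top\mathbf y$, each of variance $a_s(\mathbf u)^2$. If $n\le1$, it equals $a_s(\mathbf u)^2$. In both cases $a_{s+1}(\mathbf u)$ has conditional mean $c_na_s(\mathbf u)$. Hence

$$\mathbb E[a_s(\mathbf u)]=\rho_i^{\,s}a_0(\mathbf u).$$

Let $\mathbf u_1,\dots,\mathbf u_d$ be an orthonormal eigenbasis of $\boldsymbol\Sigma_0$. By Cauchy–Schwarz,

$$D_s=\sum_k\mathbf u_k^\top\boldsymbol\Sigma_s^{1/2}\mathbf u_k\le\sum_ka_s(\mathbf u_k),$$

with equality at $s=0$. Taking expectations proves the upper bound.

For the lower bound, the vector $\mathbf a_s=(a_s(\mathbf u_k))_{k\le d}$ has norm $\sqrt{\operatorname{tr}\boldsymbol\Sigma_s}$. By (1) and convexity of the norm,

$$\mathbb E D_s\ge\mathbb E\|\mathbf a_s\|\ge\|\mathbb E\mathbf a_s\|=\rho_i^{\,s}\sqrt{\operatorname{tr}\boldsymbol\Sigma_0}.\qquad∎$$

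### B.2 Proofs for Section 4

**Proof of Theorem 4.1.** Run the $N_t$ image updates, and write $\boldsymbol\mu(i),\boldsymbol\Sigma(i)$ for the resulting parameters. Draw $(I,\mathbf y,J)$ from $\mathbf p_t$ and this image model. Applying Lemma 3.1 conditionally on the image model and then averaging gives

$$H_t-N\Delta_t=\mathbb P_t(I\ne J).\tag{5}$$

Given the image model, $(J,\mathbf y)$ has the same law as $(I,\mathbf y)$. The triangle inequality, Jensen's inequality, (1) and (A1) therefore give

$$\mathbb E_t\|\boldsymbol\mu(I)-\boldsymbol\mu(J)\|\le2\,\mathbb E_t\|\mathbf y-\boldsymbol\mu(I)\|\le2\sum_ip_t(i)\,\mathbb E_t\sqrt{\operatorname{tr}\boldsymbol\Sigma(i)}\le2\bar D_t\,\rho^{N_t}.\tag{6}$$

Both $I$ and $J$ are almost surely active, so by (A2) the left side is at least $\Gamma\,\mathbb P_t(I\ne J)$. Together with (5), this proves (3). ∎

**Proof of Theorem 4.2.** Keep the notation above. Theorem 3.3 gives (A1), so (5) and (6) hold; neither used (A2). For $\gamma>0$ and an active text $i$, let $B_i$ be the event that $\|\boldsymbol\mu(i)-\boldsymbol\mu(j)\|<\gamma$ for some $j\ne i$. We claim that

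$$\mathbb P_t(B_i)\le\rho^{N_t}+\frac{K\sqrt N\,\gamma}{\sigma}.\tag{7}$$

Text $i$ is absent from all $N_t$ image batches with probability $(1-p_t(i))^{NN_t}$. This is at most $\rho^{N_t}$, because the term $n=0$ in the definition of $\rho_i$ is $(1-p_t(i))^N$.

The counts depend only on the texts drawn from $\mathbf p_t$. Condition on all of them, and suppose that text $i$ does appear. Generate each image as $\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\boldsymbol\xi$, using the current parameters of its text and a fresh standard Gaussian vector $\boldsymbol\xi$. Whenever a mean or a covariance is updated, the update reads

$$\boldsymbol\mu\leftarrow\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\bar{\boldsymbol\xi},\qquad\boldsymbol\Sigma\leftarrow\boldsymbol\Sigma^{1/2}\mathbf S\,\boldsymbol\Sigma^{1/2}.$$

Here $\bar{\boldsymbol\xi}$ and $\mathbf S$ are the sample mean and covariance of the vectors $\boldsymbol\xi$ used for that text in that batch. By Appendix A.1, all the variables $\bar{\boldsymbol\xi}$ and $\mathbf S$ are mutually independent.

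Let $\bar{\boldsymbol\xi}_*$ be the variable $\bar{\boldsymbol\xi}$ of text $i$ in the first batch containing that text. Condition also on every $\mathbf S$ and every other $\bar{\boldsymbol\xi}$. This fixes all covariances at all steps, as well as the means of all texts $j\neq i$. Moreover,

$$\boldsymbol\mu(i)=\boldsymbol\Sigma_{t,0}(i)^{1/2}\,\bar{\boldsymbol\xi}_*+\text{a fixed vector}.$$

The component of $\boldsymbol\mu(i)$ along a leading unit eigenvector of $\boldsymbol\Sigma_{t,0}(i)$ is therefore Gaussian with variance at least $\sigma^2/N$. It lies in any given interval of length $2\gamma$ with probability at most

$$\frac{2\gamma\sqrt N}{\sqrt{2\pi}\,\sigma}\le\frac{\gamma\sqrt N}{\sigma}.$$

A union bound over $j$ proves (7).

If $I\ne J$, then either $B_I$ occurs or $\|\boldsymbol\mu(I)-\boldsymbol\mu(J)\|\ge\gamma$. Under $\mathbb P_t$, the text $I$ is independent of the image updates. So (7), (6) and Markov's inequality give

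$$\mathbb P_t(I\ne J)\le\rho^{N_t}+\frac{K\sqrt N\,\gamma}{\sigma}+\frac{2\bar D_t\,\rho^{N_t}}{\gamma}.$$

Choose $\gamma$ to make the last two terms equal. Since $2\sqrt2<3$, identity (5) yields (4). ∎

**Proof of Corollary 4.3.** An image update multiplies $\mathbf u^\top\boldsymbol\Sigma(i)\mathbf u$ by an almost surely positive factor. Nonzero covariances therefore stay nonzero, and Theorem 4.2 applies at every step. When $H_t>0$, the choice of $N_t$ gives

$$\Big(1-\frac1N\Big)H_t\le\mathbb E_t[H_{t+1}]\le\Big(1-\frac{1-\varepsilon}N\Big)H_t .$$

When $H_t=0$, all three terms vanish. Take expectations and iterate. ∎
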